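\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gap}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\umach}{\mathbf{u}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\tPhi}{\widetilde\Phi}

\begin{document}
\begin{frontmatter}
\title{Preserving all grid symmetries at once in phase-field simulations:
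magnified schemes that are equivariant and relatively accurate in
floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Liu recently constructed spectral schemes that preserve symmetries
exactly in floating-point arithmetic and compute asymmetries far below roundoff
to relative accuracy. Their symmetries are generated by a fixed set of
commuting involutions, and their accuracy theorem requires a polynomial
nonlinearity. We remove both restrictions. For any group of signed permutations
of the unknowns, and any equivariant time step with Lipschitz derivative, we
give an implementation that commutes with the group bit for bit and is
relatively accurate transverse to every subgroup simultaneously. It calls an
ordinary solver once per step. For the full symmetry group of a periodic $N^d$
grid, including all translations, reflections and axis permutations, the extra
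work is $O(N^d\log N)$. A solver with $2p+O(\log N)$ bits then gives $p$-bit
transverse accuracy, however small the asymmetries are. Two lower bounds
complement the construction. No fixed basis can give such a guarantee when the
group contains the sign flip and two non-commuting involutions. For a black-box
solver, the doubling of precision is necessary.
\end{abstract}

\begin{keyword}
Allen--Cahn equation \sep symmetry breaking \sep floating-point arithmetic \sep
non-Abelian symmetry \sep relative accuracy \sep partition refinement
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Standard discretizations of the periodic Allen--Cahn equation
\begin{equation}\label{eq:AC}
 \partial_tu=\kappa^2\Delta u-f(u),\qquad f\text{ odd},\qquad
 \mathbf x\in[-\pi,\pi)^d,
\end{equation}
commute with grid translations, reflections, axis permutations and
$u\mapsto-u$. Their floating-point realizations generally do not, and an
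unstable asymmetric mode can amplify the discrepancy until the computation
reaches a wrong steady state~\cite{LQTY}. Li and Liu~\cite{LiLiu} avoid this by
storing the field in parity channels for a chosen group
$\Z_2^d\times\{\pm1\}$. They prove that its fixed-point subspaces are exactly
invariant \cite[Theorem~4.2]{LiLiu}. For the cubic nonlinearity they also prove
that the rounding error transverse to such a subspace is proportional to the
transverse part of the state \cite[Theorem~4.5]{LiLiu}. This second property
distinguishes their schemes from a filter, which deletes true asymmetries along
with spurious ones. They leave non-Abelian groups and non-spectral
discretizations for future work \cite[Remark~4.11]{LiLiu}, and they note that
their treatment of non-polynomial potentials loses relative accuracy.

\paragraph{The core idea}
Let $u=u_{\mathrm o}+\delta u_{\mathrm e}$ be an odd field with a tiny even
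perturbation, and let $\Psi$ be an ordinary solver with absolute error $\eta$
per step. We enlarge the perturbation to a size $\theta\gg\delta$, take the
step, and scale back:
\begin{equation}\label{eq:idea}
 y=\Psi(u_{\mathrm o}+\theta u_{\mathrm e}),\qquad
 u^{\mathrm{new}}=y_{\mathrm o}+\frac\delta\theta\,y_{\mathrm e}.
\end{equation}
The Jacobian at $u_{\mathrm o}$ respects parity, so the two scalings cancel to
first order. The error in the even part is $(\delta/\theta)\,O(\eta+\theta^2)$,
which is $O(\delta\sqrt\eta)$ for $\theta=\sqrt\eta$. For a non-Abelian group
the projections onto different fixed-point subspaces do not commute, so they
cannot all be scaled independently. However, the approximate symmetries of any
\emph{one} field are described by a single chain of subgroups, and the
projections along a chain do commute. We find this chain at each step and apply
\eqref{eq:idea} to all its levels in one call.

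\paragraph{Main contributions}
Let $G$ be any group of signed permutations of the unknowns, let $\Phi$ be a
$G$-equivariant step with Lipschitz derivative, and let $\umach=2^{-p}$ be the
unit roundoff. We construct a computed step $\tPhi$ and prove the following.
\begin{enumerate}
\item \textbf{Exact equivariance:} $\tPhi(gu)=g\tPhi(u)$ bit for bit for all
 $g\in G$ (Theorem~\ref{thm:exact}). Every symmetry of the data persists for
 all time, and the user need not say which symmetries are present.
\item \textbf{Relative accuracy for all subgroups at once:} the error
 $e=\tPhi(u)-\Phi(u)$ satisfies
 \begin{equation}\label{eq:intro}
  \|e-ge\|_\infty\le c\,\|u-gu\|_\infty\quad\text{for every }g\in G,
  \qquad c=O(\umach+\sqrt\eta)
 \end{equation}
 (Theorem~\ref{thm:relative}, our main result). The nonlinearity need not be
 polynomial, and the discretization need not be spectral.
\item \textbf{Cost of the order of an FFT:} the full group of the periodic grid
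 has $2^{d+1}d!\,N^d$ elements, compared with $2^{d+1}$ in the theorems
 of~\cite{LiLiu}. For this group a step still takes $O(N^d\log N)$ operations.
 With $2p+O(\log N)$ bits in the solver, $c=(L+1)\umach$, where $L$ is the
 Lipschitz constant of $\Phi$ (Theorem~\ref{thm:cost},
 Corollary~\ref{cor:spectral}).
\item \textbf{Two obstructions:} already for the symmetries of a square
 together with the sign flip, no fixed basis achieves \eqref{eq:intro} with
 small $c$ at any precision (Theorem~\ref{thm:basis}). The term $\sqrt\eta$ is
 unavoidable for a black-box solver, however often it is called
 (Theorem~\ref{thm:sqrt}). It disappears if the solver can be rewritten to
 propagate differences (Proposition~\ref{prop:secant}).
\end{enumerate}

\noindent Exact symmetry alone can be obtained in several known ways. One can
filter~\cite{LQTY}, or order the operations of a local stencil
symmetrically~\cite{Fleischmann,Wakimura}. Crystallographic FFTs handle general
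space groups for data whose symmetry is exact and prescribed~\cite{HJT}. In
machine learning, an arbitrary map is made equivariant by moving its input to a
canonical position and averaging over the stabilizer~\cite{Puny,Kaba,Lin}.
Theorem~\ref{thm:exact} uses this last device. By itself it does not give
\eqref{eq:intro}, and such constructions can even destroy
continuity~\cite{Dym}. To our knowledge, \cite{LiLiu} is the closest result on
transverse relative accuracy.

Our other tools also have precedents. Rescaling a perturbation to keep it in
the linear regime is standard in computing Lyapunov
exponents~\cite{Benettin}, and $\theta=\sqrt\eta$ is the usual balance in
numerical differentiation. We store a field through the gaps between its sorted
values, an analogue of the chain coordinates of celestial
mechanics~\cite{Mikkola}. The subgroup chain is found by Hopcroft's
smaller-half refinement~\cite{Hopcroft}, with canonical block names as
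in~\cite{BBG}. Proposition~\ref{prop:secant} relies on algorithmic
differencing~\cite{RallReps}. The new points are the reduction of all subgroups
to one state-dependent chain, and the resulting bound \eqref{eq:intro} from a
single solver call.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:lower} proves
the two obstructions. Section~\ref{sec:scheme} defines the magnified scheme and
states its guarantees. Section~\ref{sec:appl} applies them to phase-field
models, and Section~\ref{sec:concl} lists what remains open. The longer proofs
are in the appendices.

%======================================================================
\section{Setting and faithful errors}\label{sec:setting}

\subsection{Symmetry groups and defects}
Let $X$ be a set of $n$ indices, and let $\|\cdot\|$ be the maximum norm on
$\R^X$ or the induced operator norm. A \emph{signed permutation} permutes the
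entries of a vector and changes some of their signs. Let $G$ be a group of
signed permutations with $|G|\ge2$ and generators $g_1,\dots,g_s$. Let
$x_1,\dots,x_r$ represent its orbits on $X$, and put
\begin{equation}\label{eq:param}
 \ell=\lceil\log_2|G|\rceil,\qquad K=4\min\{|G|,2n\},\qquad W=(r+s)|G|\ge n .
\end{equation}
The group is supplied by tables of total size $O(W)$. For each $\gamma\in G$
they give the products $g_k\gamma$, and the index $x$ and the sign in
$(\gamma w)(x_\alpha)=\pm w(x)$ for $1\le\alpha\le r$.

The principal example is $X=\Z_N^d$, $N\ge3$, with
\[
 \Gamma_N=(\Z_N^d\rtimes B_d)\times\{\pm1\},
\]
where $B_d$ is generated by the reflections and permutations of the axes. Here
$r=1$ and we may take $s=d+2$, so $W=O(N^d)$ for fixed $d$.

For $H\le G$, the average $P_H=|H|^{-1}\sum_{h\in H}h$ projects onto $\Fix(H)$
and has norm at most $1$. The \emph{defect} of $u$ is $D_H(u)=\|u-P_Hu\|$.

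\begin{definition}[faithful error]\label{def:faithful}
A vector $e$ is \emph{$c$-faithful to $u$} if $\|e-ge\|\le c\|u-gu\|$ for all
$g\in G$.
\end{definition}
Since $D_H(w)\le\max_{h\in H}\|w-hw\|\le2D_H(w)$, such an error satisfies
\begin{equation}\label{eq:allH}
 D_H(e)\le2c\,D_H(u)\qquad\text{for every subgroup }H\le G .
\end{equation}
For the groups of~\cite{LiLiu}, this is the form of their relative accuracy
bound. If $-I\in G$, taking $g=-I$ also gives $\|e\|\le c\|u\|$.

\subsection{Time steps, solvers and arithmetic}
Let $\U\subset\R^X$ be open, bounded, convex and $G$-invariant.

\begin{definition}[step and solver]\label{def:solver}
A \emph{step} is a differentiable map $\Phi:\U\to\R^X$ such that, for some
$L,M>0$ and all $v,w\in\U$, $g\in G$,
\[
 \Phi(gw)=g\Phi(w),\qquad\|D\Phi(w)\|\le L,\qquad
 \|D\Phi(v)-D\Phi(w)\|\le M\|v-w\|.
\]
A \emph{solver of accuracy $\eta$} is a deterministic routine
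$\Psi:\U\cap(\zeta\Z)^X\to(\zeta\Z)^X$ with $\|\Psi(w)-\Phi(w)\|\le\eta$, where
$\zeta\le\eta/L$ is a power of two. A vector $u$ is \emph{admissible} if the
closed ball of radius $\sqrt{\eta/M}+\zeta$ about $u$ lies in $\U$.
\end{definition}
No symmetry is asked of $\Psi$. An ordinary floating-point code, with its output
rounded to multiples of $\zeta$, is a solver in this sense.

Let $\F$ be the binary floating-point numbers with $p\ge4$ significant bits,
and let $\umach=2^{-p}$. As in \cite[Theorem~4.5]{LiLiu}, we exclude underflow
and overflow; formally, exponents are unrestricted. Let $R\ge\zeta$ bound the
norms of the points of $\U$ and of the values of $\Phi$ and $\Psi$, and put
\[
 b=p+\lceil\log_2(WR/\zeta)\rceil .
\]
An \emph{operation} is a memory access, or a comparison, shift or arithmetic
operation on exponents or on $O(b)$-bit integers. The length $b$ does not depend
on the size of any asymmetry.

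%======================================================================
\section{What cannot work: two floating-point obstructions}\label{sec:lower}

\subsection{Fixed channels and non-commuting symmetries}
The natural way to extend~\cite{LiLiu} would be to store coefficients in a basis
adapted to the irreducible representations of $G$. This fails even for the task
of storing one field.

\begin{theorem}[no fixed basis is faithful]\label{thm:basis}
Suppose that $G$ contains $-I$ and two involutions that do not commute. For
every basis $\psi_1,\dots,\psi_n$ of $\R^X$ there is $c_0>0$ with the following
property. For every precision $p$ there is $u\in\R^X$ such that no
$\tilde u=\sum_k\xi_k\psi_k$ with $\xi_k\in\F$ has an error $\tilde u-u$ that is
$c_0$-faithful to $u$.
\end{theorem}
\begin{proof}
The eigenspaces of an involution $g$ are $\Fix(g)$ and $\Fix(-g)$. If every
$\Fix(g)$, $g\in G$, were spanned by basis vectors, all involutions would be
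diagonal in this basis and would commute. So fix $g$ for which $\Fix(g)$ is not
spanned by basis vectors.

Let $A$ index the coordinates that do not vanish identically on $\Fix(g)$. Then
$\Fix(g)$ is a proper subspace of $V=\mathrm{span}\{\psi_k:k\in A\}$. Choose
$w\in\Fix(g)$ with all its $A$-coordinates nonzero, and choose
$z\in V\setminus\Fix(g)$. There is a linear functional $\varphi$, depending only
on the $A$-coordinates, that vanishes on $\Fix(g)$ and has $\varphi(z)=1$. It
factors through $I-g$, so $|\varphi(e)|\le C\|e-ge\|$ for some $C$.

Take $c_0\le1$ so small that $Cc_0\|z-gz\|\le\frac12$, and that the
$A$-coordinates stay bounded away from zero on the ball of radius $3c_0\|w\|$
about $w$. On that ball they take only finitely many values in $\F$. Hence
$\varphi$ takes a finite set $Z$ of values on the representable vectors in the
ball.

Let $u=w+\delta z$ with $0<\delta\le c_0\|w\|/\|z\|$, and suppose that
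$\tilde u-u$ is $c_0$-faithful to $u$. The inequality for $-I$ gives
$\|\tilde u-u\|\le c_0\|u\|$, which puts $\tilde u$ in the ball. The inequality
for $g$ gives $|\varphi(\tilde u)-\delta|\le\delta/2$. Thus $Z$ meets
$[\delta/2,3\delta/2]$, which is false for small $\delta$.
\end{proof}

The hypothesis holds for the sign flip together with an axis reflection and a
diagonal reflection of a square grid. It holds for $\Gamma_N$ already when
$d=1$. Ordinary multiprecision arrays are among the formats excluded.

\subsection{The precision required of a black box}
The classical lower bound for numerical differentiation survives the
requirement of equivariance.

\begin{theorem}[square-root barrier]\label{thm:sqrt}
For all $G$, $M$ and $\eta$ there are two steps $\Phi_\pm$, with
$L=1+\sqrt{M\eta}$, that share a solver of accuracy $\eta$ and have the
following property. If $u\notin\Fix(G)$, $\|u\|\le\sqrt{\eta/M}$, and both
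vectors $\tilde u-\Phi_\pm(u)$ are $c$-faithful to $u$, then
$c\ge\frac12\sqrt{M\eta}$. Hence no method that sees the step only through its
solver can guarantee a smaller $c$.
\end{theorem}
\begin{proof}
Let $\sigma=\sqrt{M/\eta}$ and $\Phi_\pm(w)=w\pm\eta\sin(\sigma w)$, entrywise,
on a large ball. Both maps are steps with the stated constants, and the
identity is a solver for both. Choose $g$ with $gu\ne u$. As $\cos1>\frac12$,
the mean value theorem gives
\[
 2c\|u-gu\|\ge\|(I-g)(\Phi_+(u)-\Phi_-(u))\|
 =2\eta\|\sin(\sigma u)-\sin(\sigma gu)\|\ge\eta\sigma\|u-gu\|.\qedhere
\]
\end{proof}

%======================================================================
\section{Magnified schemes}\label{sec:scheme}

\subsection{Gap representation}
By Theorem~\ref{thm:basis}, the coordinates must depend on the field. Given
$u\in\R^X$, list the distinct elements of $\{0\}\cup\{|u(x)|:x\in X\}$ as
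$0=a_0<\dots<a_q$. The \emph{gaps} of $u$ are $\delta_k=a_k-a_{k-1}$. The
\emph{signed rank} of $x$ is $\pm k$ when $u(x)=\pm a_k$.

Let $\Gap$ be the set of vectors whose gaps all lie in $\F$. Such a vector is
stored, in a unique way, as at most $n$ floating-point numbers and $n$ integers
in $[-n,n]$. Define $\rd:\R^X\to\Gap$ by rounding every gap to nearest and
keeping the signed ranks.

\begin{proposition}[faithful storage]\label{prop:gap}
The map $\rd$ commutes with all signed permutations. The error $\rd(u)-u$ is
$\umach$-faithful to $u$ and has norm at most $\umach\|u\|$.
\end{proposition}
\begin{proof}
A signed permutation leaves the gaps unchanged and acts on the signed ranks.
Each entry of $u$ or of $u-gu$ is a difference of two of the points $\pm a_k$.
Up to sign it is therefore a sum of gaps, selected by the signed ranks. The gaps
are positive and each changes by a relative amount at most $\umach$, so the same
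holds for the sum.
\end{proof}

\subsection{The symmetry chain of a field}
\begin{proposition}[symmetry chain]\label{prop:chain}
From $u\in\Gap$ one can compute deterministically, in $O(W\log W)$ operations,
\begin{itemize}
\item subgroups $G=H_0\supsetneq H_1\supsetneq\dots\supsetneq H_m=\Stab(u)$ with
 $0\le m\le\ell$, each given by its partition of $G$ into left cosets;
\item powers of two $t_1>\dots>t_m$ such that
 \begin{equation}\label{eq:chain}
  t_i\le\|u-gu\|\le Kt_i\qquad\text{for all }g\in H_{i-1}\setminus H_i;
 \end{equation}
\item an element $\gamma_u\in G$ such that $\gamma_uu$ depends only on the orbit
 $Gu$.
\end{itemize}
\end{proposition}
The proof is in \ref{app:chain}. Write $P_i=P_{H_i}$. The subgroups are nested,
so $P_iP_k=P_{\min\{i,k\}}$, whether or not they are normal. Thus $P_0$ and the
differences $P_i-P_{i-1}$ are projections that annihilate one another, and
\begin{equation}\label{eq:layers}
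 u=P_0u+\sum_{i=1}^mz_i,\qquad z_i=(P_i-P_{i-1})u,\qquad\|z_i\|\le Kt_i .
\end{equation}
For the bound, note that $z_i=P_i(u-P_{i-1}u)$, and that $u-P_{i-1}u$ is the
average of $u-hu$ over $h\in H_{i-1}$.

\subsection{Magnification and the algorithm}
Let $\theta$ be the power of two with
\begin{equation}\label{eq:theta}
 \theta\le\frac{\sqrt{\eta/M}}{K\ell}<2\theta .
\end{equation}
Put $\nu_0=1$, $\nu_i=\min\{1,t_i/\theta\}$ for $1\le i\le m$, and
$\nu_{m+1}=0$. The magnified field and the shrinking operator are
\begin{equation}\label{eq:S}
 v=P_0u+\sum_{i=1}^m\nu_i^{-1}z_i,\qquad
 S=P_0+\sum_{i=1}^m\nu_i(P_i-P_{i-1})=\sum_{i=0}^m(\nu_i-\nu_{i+1})P_i .
\end{equation}
Then $Sv=u$. The last expression shows that $S$ is a convex combination of
averages, so $\|S\|\le1$. The operator $S$ is invertible on $\Fix(H_m)$, a space
that contains the exact result $\Phi(u)$. Thus $\theta$ is not a cutoff below
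which asymmetries are discarded.

\begin{algorithm}[ht]
\caption{One magnified step $u\mapsto\tPhi(u)$}\label{alg:mag}
\begin{algorithmic}[1]
\Require $u\in\Gap$ and a solver $\Psi$
\State Set $\gamma\gets\gamma_u$ and $u\gets\gamma u$. Compute the symmetry
 chain of the new $u$.
\State Compute $\hat v\in(\zeta\Z)^X$ with $\|\hat v-v\|\le\zeta$, for $v$ as in
 \eqref{eq:S}.
\State Set $y\gets\Psi(\hat v)$.
\State Compute $\rd(Sy)$, with no intermediate rounding.
\Ensure $\tPhi(u)=\gamma^{-1}\rd(Sy)\in\Gap$
\end{algorithmic}
\end{algorithm}

Deterministic realizations of lines 2 and 4 are given in \ref{app:cost}. The
procedure for line 4 also computes $\rd(u^0)$ when the initial datum is an
unevaluated sum of a few floating-point arrays, such as a symmetric field and a
tiny perturbation.

\subsection{Theoretical guarantees}
\begin{theorem}[bitwise equivariance]\label{thm:exact}
Let $\Psi$ be any deterministic routine, accurate or not. Whenever
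Algorithm~\ref{alg:mag} is defined at $u\in\Gap$, we have $\tPhi(gu)=g\tPhi(u)$
for all $g\in G$. In particular, for every $H\le G$, if $D_H(u^0)=0$ then
$D_H(\tPhi^k(u^0))=0$ for all computed iterates.
\end{theorem}
\begin{proof}
Let $u^\circ=\gamma_uu=\gamma_{gu}gu$. The runs on $u$ and on $gu$ both continue
with $u^\circ$, so line 4 gives the same vector $w$ in both. The range of $S$ is
fixed by $\Stab(u^\circ)$, and hence so is $w$, by Proposition~\ref{prop:gap}.
The element $h=\gamma_{gu}g\gamma_u^{-1}$ fixes $u^\circ$. Therefore
$\tPhi(gu)=\gamma_{gu}^{-1}w=g\gamma_u^{-1}h^{-1}w=g\tPhi(u)$.
\end{proof}

\begin{theorem}[relative accuracy for all symmetries]\label{thm:relative}
Let $\Phi$ be a step with a solver of accuracy $\eta$, and let $u\in\Gap$ be
admissible. The error $e=\tPhi(u)-\Phi(u)$ satisfies
$\|e\|\le\umach\|\Phi(u)\|+4\eta$ and, for every $g\in G$,
\begin{equation}\label{eq:main}
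 \|e-ge\|\le\umach\,\|\Phi(u)-g\Phi(u)\|+13K\ell\sqrt{M\eta}\;\|u-gu\| .
\end{equation}
Hence $e$ is $c$-faithful to $u$, and \eqref{eq:allH} holds, with
\begin{equation}\label{eq:c}
 c=L\umach+13K\ell\sqrt{M\eta}.
\end{equation}
\end{theorem}
The second term of $c$ is within a factor $26K\ell$ of the lower bound in
Theorem~\ref{thm:sqrt}. For a fixed group, such as that of the square or the
cube, this factor is bounded independently of the grid.

\begin{theorem}[cost]\label{thm:cost}
For admissible $u$, Algorithm~\ref{alg:mag} uses one call to $\Psi$ and
$O(W\log W)$ further operations, whatever the sizes of the defects of $u$.
\end{theorem}

To pass from one step to a trajectory, fix $H\le G$ and write $Q=I-P_H$. On the
range of $Q$ define the transverse secant operator
\[
 A(w)=\int_0^1Q\,D\Phi(P_Hw+\sigma Qw)\,d\sigma .
\]

\begin{corollary}[faithful trajectories]\label{cor:traj}
Let $u^0\in\Gap$, $u^k=\Phi^k(u^0)$ and $\tilde u^k=\tPhi^k(u^0)$. Suppose that
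for $k\le k_\ast$ these vectors are admissible and $\|\tilde u^k-u^k\|\le E$.
Let $c$ be given by \eqref{eq:c}. The following hold for $1\le k\le k_\ast$.
\begin{enumerate}
\item[(i)] The global error $\tilde u^k-u^k$ is faithful to $u^0$ with constant
 $k(c+ME)(L+c)^{k-1}$.
\item[(ii)] If $\|A(u^{i-1})\cdots A(u^{j+1})\|\,D_H(u^j)\le\Lambda D_H(u^i)$
 for all $0\le j<i\le k_\ast$, then
 \[
  D_H(\tilde u^k-u^k)\le\big[(1+2\Lambda(c+ME))^k-1\big]\,D_H(u^k).
 \]
\end{enumerate}
\end{corollary}
By Theorem~\ref{thm:relative} one can always take
$E=(\umach R+4\eta)\sum_{j<k_\ast}L^j$. The hypothesis of (ii) is the secant form
of the propagator--seed condition in \cite[Corollary~4.6]{LiLiu}. Here the
defect need not be small. Theorem~\ref{thm:relative} and
Corollary~\ref{cor:traj} are proved in \ref{app:relative}, and
Theorem~\ref{thm:cost} in \ref{app:cost}.

\subsection{Avoiding the square root when the solver can be modified}
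A \emph{secant routine of accuracy $\eta'$} receives a power of two $t\le2R$ and
approximations to vectors $a$ and $w$, within $\zeta$ and $2^{-b}$ respectively.
Here $a$ and $a+tw$ are admissible and $\|w\|\le K$. It deterministically returns
an $O(b)$-bit fixed-point vector within $\eta'$ of $(\Phi(a+tw)-\Phi(a))/t$.

\begin{proposition}[secant variant]\label{prop:secant}
With one call to $\Psi$, at most $\ell$ calls to a secant routine, and
$O(W\log W)$ further operations, one obtains a bitwise equivariant step on the
admissible vectors of $\Gap$. Its error is $(L\umach+5\eta')$-faithful to $u$ and
has norm at most $\umach\|\Phi(u)\|+3\eta+5\eta'\|u\|$.
\end{proposition}
\begin{proof}
Keep line 1 of Algorithm~\ref{alg:mag}. Let $y_0$ be the output of $\Psi$ at an
approximation to $P_0u$ within $\zeta$. Let $y_i$ be the output of the secant
routine for $(a,w,t)=(P_{i-1}u,z_i/t_i,t_i)$. These inputs are allowed, because
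the admissible set is convex and invariant. Return $\gamma^{-1}\rd(\bar u)$,
where
\[
 \bar u=P_0y_0+\sum_{i=1}^mt_iP_iy_i .
\]
Equivariance follows as in Theorem~\ref{thm:exact}, and \ref{app:cost} gives the
cost.

The $i$th exact secant lies in $\Fix(H_i)$, and the exact increments telescope.
Hence $\bar e=\bar u-\Phi(u)=P_0e_0+\sum_it_iP_ie_i$ with $\|e_0\|\le2\eta$ and
$\|e_i\|\le\eta'$. For $g\in H_{i-1}\setminus H_i$ this gives
\[
 \|\bar e-g\bar e\|\le2\eta'\sum_{k\ge i}t_k\le4\eta't_i\le4\eta'\|u-gu\|,
\]
and the left side vanishes for $g\in H_m$. Also
$\|\bar e\|\le2\eta+4\eta'\|u\|$, since $t_1\le2\|u\|$.
Proposition~\ref{prop:gap} accounts for the final rounding.
\end{proof}

For a polynomial scheme, a secant routine carries the pair $(a,w)$ through the
code~\cite{RallReps}. Linear maps act on both entries, and the cube becomes
$(a,w)\mapsto(a^3,(3a^2+3taw+t^2w^2)w)$. Nothing is divided by $t$, so working
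precision gives $\eta'=O(\umach)$ uniformly in $t$, with a constant depending on
the scheme, the grid and $K$. Thus the $O(\umach)$ bound of~\cite{LiLiu} extends
to every $G$ with all transforms still in working precision.

%======================================================================
\section{Application to phase-field discretizations}\label{sec:appl}

\subsection{The full symmetry group of a periodic grid}
Fix $d$, and take $X=\Z_N^d$ and $G=\Gamma_N$. Let $\Phi$ be composed of a fixed
number of radial Fourier multipliers, linear combinations and pointwise odd
$C^2$ maps $F$. Examples are the IMEX, exponential Runge--Kutta and splitting
schemes for \eqref{eq:AC}, and the analogous schemes for Cahn--Hilliard.

Assume that the symbols, the coefficients and the radius of $\U$ are at most
$N^{O(1)}$. Assume the same of $|F|$, $|F'|$ and $|F''|$ within distance
$N^{-O(1)}$ of the arguments that arise from inputs in $\U$. This includes the
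Flory--Huggins nonlinearity when those arguments stay in a compact subinterval
of $(-1,1)$. Symbols, roots of unity and values of $F$ are taken to be available
at the precision in use.

\begin{corollary}[spectral schemes]\label{cor:spectral}
Let $\Psi$ be the usual FFT code for $\Phi$, run with $2p+O(\log N)$ significant
bits. Then $\tPhi$ commutes with $\Gamma_N$ bit for bit, and for every
admissible $u\in\Gap$,
\[
 D_H\big(\tPhi(u)-\Phi(u)\big)\le2(L+1)\,\umach\,D_H(u)
 \qquad\text{for all }H\le\Gamma_N .
\]
If $N\le2^p$, every significand fits in $O(1)$ words of $p$ bits. A step then
costs $O(N^d\log N)$ word operations and $O(N^d)$ evaluations of $F$.
\end{corollary}
\begin{proof}
Each building block commutes with $\Gamma_N$. The norm of a multiplier is at
most $N^{d/2}$ times the maximum modulus of its symbol. The chain rule and the
convexity of $\U$ therefore give $L,M\le N^{O(1)}$.

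With $p'$ bits, a radix-2 FFT of length $O(N)$ has relative error
$O(2^{-p'}\log N)$ in the Euclidean norm \cite[Theorem~24.2]{Higham}. Other
lengths reduce to this case by Bluestein's algorithm~\cite{Bluestein}. So each
block commits an error of at most $N^{O(1)}2^{-p'}$, and the remaining blocks
amplify it by at most $N^{O(1)}$. Taking $1\le R\le N^{O(1)}$ and $\zeta$ of
order $R2^{-p'}$, we obtain a solver with $\eta=N^{O(1)}2^{-p'}$.

Since $K\le8N^d$, some $p'=2p+O(\log N)$ gives $13K\ell\sqrt{M\eta}\le\umach$.
Then $b=O(p+\log N)$ and $W=O(N^d)$. Apply
Theorems~\ref{thm:exact}--\ref{thm:cost}.
\end{proof}

The subgroups covered include reflections about every grid and half-grid point,
diagonal reflections, rotations of the square and the cube, glide reflections,
screw motions, and all periodicities and anti-periodicities of the grid. The
chain is recomputed at each step, so the bound also applies to near-symmetries
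that emerge during the run.

\begin{remark}[other discretizations]
The theorems use only Definition~\ref{def:solver}. They apply to finite
differences and scalar nodal finite elements on a symmetric mesh, with any
invariant boundary conditions. For a fixed group the overhead is $O(n\log n)$.
Multistep histories and several phases are handled by taking copies of the grid
in $X$. A scalar auxiliary variable is one more index, on which $G$ acts
trivially. For an implicit scheme with a smooth equivariant solution map, take
that map as $\Phi$ and include the iteration error in $\eta$. If $f$ is not odd,
omit the sign flip from $G$.
\end{remark}

\subsection{Comparison with isotypic schemes}
Table~\ref{tab:compare} compares the proved guarantees. For the cubic
nonlinearity and a known parity, the scheme of~\cite{LiLiu} is simpler and needs
no sorting or multiword arithmetic. We do not claim to be faster in that case.

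\begin{table}[ht]
\centering\small
\caption{Guarantees on a periodic $N^d$ grid, for fixed $d$.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & isotypic schemes~\cite{LiLiu} & Algorithm~\ref{alg:mag}\\
\midrule
group & commuting involutions & all of $\Gamma_N$\\
exact invariance & subgroups of the chosen group & all subgroups of $\Gamma_N$\\
relative accuracy & polynomial nonlinearity & $C^2$ nonlinearity\\
solver & transforms and products replaced & same code, one call\\
solver precision & $p$ bits & $2p+O(\log N)$ bits\\
work per step & $O(N^d\log N)$ & $O(N^d\log N)$\\
\bottomrule
\end{tabular}
\end{table}

%======================================================================
\section{Conclusions}\label{sec:concl}

Exact invariance and transverse relative accuracy require neither an Abelian
group, a polynomial nonlinearity nor a spectral discretization. Both hold for
all subgroups simultaneously once the coordinates are allowed to depend on the
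state, and Theorem~\ref{thm:basis} shows that a fixed basis cannot achieve this.
One solver call per step suffices, with the optimal exponent of the solver's
accuracy.

The results are theoretical, and we report no implementation or timings. Shifts
that do not map the grid to itself lie outside our setting; see~\cite{LiLiu} for
that problem. We do not know how far the factor $K\ell$ in \eqref{eq:main} can
be reduced. For $\Gamma_N$ it costs $O(\log N)$ guard bits.

\appendix
%======================================================================
\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

\paragraph{Definition of the chain}
For $1\le\alpha\le r$ let $f_\alpha(\gamma)=(\gamma u)(x_\alpha)$. The set
$V_\alpha=f_\alpha(G)$ has at most $K/4$ elements, and
\begin{equation}\label{eq:normf}
 \|u-gu\|=\max_{\alpha,\gamma}|f_\alpha(\gamma)-f_\alpha(\gamma g)| .
\end{equation}
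For each $\alpha$, sort $G$ by the value of $f_\alpha$, using the signed ranks.

Let $\xi<\xi'$ be neighbours in $V_\alpha$. Then $\xi'-\xi$ is a sum of
consecutive entries of the list
$\delta_q,\dots,\delta_1,\delta_1,\dots,\delta_q$. Build a balanced tree of
partial sums of this list, rounding downwards to $b+4$ bits. All terms are
positive, so the tree gives a number in $(\frac12(\xi'-\xi),\xi'-\xi]$ in
$O(\log W)$ operations. Round it down to a power of two $\omega$, the
\emph{weight} of the pair. Then $\omega\le\xi'-\xi<4\omega$. So far we have used
$O(W\log W)$ operations.

For arbitrary $\xi,\xi'\in V_\alpha$, let $\rho_\alpha(\xi,\xi')$ be the largest
weight between them, or $0$ if they are equal. This is an ultrametric, and
$\rho_\alpha(\xi,\xi')\le|\xi-\xi'|\le K\rho_\alpha(\xi,\xi')$. Define
\[
 \lambda(g)=\max_{\alpha,\gamma}\rho_\alpha\big(f_\alpha(\gamma),f_\alpha(\gamma g)\big).
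\]
By \eqref{eq:normf}, $\lambda(g)\le\|u-gu\|\le K\lambda(g)$. The ultrametric
inequality at $\gamma$, $\gamma g$, $\gamma gh$ gives
$\lambda(gh)\le\max\{\lambda(g),\lambda(h)\}$. Hence $H(t)=\{g:\lambda(g)\le t\}$
is a subgroup for every $t\ge0$.

Let $t_1>\dots>t_m$ be the nonzero values of $\lambda$, put $t_{m+1}=0$, and set
$H_i=H(t_{i+1})$. Then $H_0=G$ and $H_m=\Stab(u)$. Moreover $\lambda=t_i$ on
$H_{i-1}\setminus H_i$, which is \eqref{eq:chain}. Each inclusion has index at
least $2$, so $m\le\ell$.

\paragraph{Computation of the chain}
Cut the $\alpha$th sorted copy of $G$ at every pair of weight greater than $t$,
and call the pieces \emph{$t$-runs}. We have $\gamma^{-1}\gamma'\in H(t)$ exactly
when $h\gamma$ and $h\gamma'$ lie in the same $t$-run for all $h\in G$ and all
$\alpha$. So the left cosets of $H(t)$ form the coarsest partition of $G$ that
is invariant under left multiplication and refines the $t$-runs of every list.

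Maintain a partition of $G$ into numbered blocks, initially the single block
$1$, and a first-in first-out queue of subsets of $G$. Initially each list is a
single run. For each distinct weight $\omega$, in decreasing order, do the
following.
\begin{enumerate}
\item[(a)] Take the pairs of weight $\omega$ in order of $\alpha$ and position.
 Each cuts a current run in two. Put the smaller part on the queue, choosing the
 lower part in a tie.
\item[(b)] While the queue is nonempty, remove its first set $Y$. Split every
 block $B$ with $\emptyset\ne B\cap Y\ne B$, in order of block number. The part
 $B\setminus Y$ keeps its number, and $B\cap Y$ receives the next unused one.
 Let $Z$ be the smaller part, choosing $B\cap Y$ in a tie, and append
 $g_1Z,\dots,g_sZ$ to the queue.
\end{enumerate}
We claim that after (b) the blocks are the left cosets of $H(\omega/2)$.

All runs formed so far are unions of these cosets. This property is preserved by
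intersections, differences and left multiplication. It therefore holds for every
queued set and every block.

Conversely, every set that has been queued is now a union of blocks. If a union
of blocks is cut in two and one part is a union of blocks, then so is the other.
Following the cuts downwards from $G$, we see that every run is a union of
blocks. In the same way, following the splits downwards from $g_kG=G$, the set
$g_kB$ is a union of blocks for every block $B$ that has ever existed. The images
under $g_k$ of the current blocks thus form a coarser partition with the same
number of parts, so $g_k$ permutes the blocks. The partition is left-invariant
and refines the runs, and hence it refines the coset partition. This proves the
claim.

The partition changes at $\omega$ exactly when $\omega$ is one of the $t_i$. We
record it on these $m$ occasions, at cost $O(\ell|G|)$.

\paragraph{Cost}
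A balanced search tree of cut positions locates each run in $O(\log W)$
operations. An element lies in the smaller part of a cut at most $\ell$ times per
list, and in a set $Z$ at most $\ell$ times. The queued sets therefore have total
size at most $(r+s)|G|\ell=W\ell$. Store the blocks as doubly linked lists with
size counters. Processing $Y$ then takes $O(|Y|)$ operations, apart from writing
new queued sets and sorting the numbers of the blocks that split. There are
fewer than $|G|$ splits in all, so this sorting costs $O(|G|\log|G|)$. The total
is $O(W\log W)$.

\paragraph{The canonical element}
Let $\gamma_u$ be the first element of the final block $1$, so that this block is
$\gamma_u\Stab(u)$. Replacing $u$ by $gu$ replaces $f_\alpha(\gamma)$ by
$f_\alpha(\gamma g)$. The gaps, the sets $V_\alpha$ and the weights are
unchanged, and every run $Y$ becomes $Yg^{-1}$. Right translation preserves
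cardinalities and commutes with all the set operations in (a) and (b). Hence the
final block $1$ for $gu$ is $\gamma_u\Stab(u)g^{-1}$, and
$\gamma_{gu}gu=\gamma_uu$. \qed

%======================================================================
\section{Proof of Theorem~\ref{thm:relative} and Corollary~\ref{cor:traj}}
\label{app:relative}

The element $\gamma$ in line 1 is an isometry that commutes with $\Phi$, and
\eqref{eq:main} is asserted for all $g$. It therefore suffices to bound
$\rd(Sy)-\Phi(u)$ for the vector $u$ obtained after line 1.

\paragraph{Cancellation of the linear terms}
Let $j\in\{0,\dots,m\}$ be the largest index with $\nu_j=1$. Put $u^\ast=P_ju$ and
$\varrho=K\ell\theta$. By \eqref{eq:theta}, $M\varrho^2\le\eta$. For $i>j$ we have
$\nu_i=t_i/\theta<1$, so $\|\nu_i^{-1}z_i\|\le K\theta$ by \eqref{eq:layers}. The
three vectors
\[
 u-u^\ast=\sum_{i>j}z_i,\qquad v-u^\ast=\sum_{i>j}\nu_i^{-1}z_i,\qquad
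 v-u=\sum_{i>j}(\nu_i^{-1}-1)z_i
\]
thus have norm at most $\varrho$. Admissibility gives $v,\hat v\in\U$, and
$u^\ast\in\U$ by convexity and invariance. In particular
\[
 \|y-\Phi(v)\|\le\eta+L\zeta\le2\eta .
\]

Let $J=D\Phi(u^\ast)$ and write
\[
 \Phi(w)=\Phi(u^\ast)+J(w-u^\ast)+\mathcal R(w).
\]
For $w\in\U$ with $\|w-u^\ast\|\le\varrho$ we have
\begin{equation}\label{eq:rem}
 \|\mathcal R(w)\|\le\tfrac12M\varrho^2\le\tfrac12\eta,\qquad
 \|D\mathcal R(w)\|\le M\varrho\le\eta/\theta .
\end{equation}
The group $H_j$ fixes $u^\ast$. It therefore fixes $\Phi(u^\ast)$ and commutes
with $J$ and $\mathcal R$. Now $S=\sum_{i\ge j}(\nu_i-\nu_{i+1})P_i$ is a convex
combination of elements of $H_j$. So $S$ fixes $u^\ast$ and $\Phi(u^\ast)$, and it
commutes with $J$. Together with $Sv=u$, this gives
$S\Phi(v)=\Phi(u^\ast)+J(u-u^\ast)+S\mathcal R(v)$. Hence
\begin{equation}\label{eq:ebar}
 \bar e:=Sy-\Phi(u)=S\big(y-\Phi(v)+\mathcal R(v)\big)-\mathcal R(u).
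\end{equation}
The vector to which $S$ is applied has norm at most $\frac52\eta$, and so
$\|\bar e\|\le3\eta$.

\paragraph{Faithfulness before rounding}
We show that
\begin{equation}\label{eq:six}
 \|\bar e-g\bar e\|\le\frac{6\eta}\theta\,\|u-gu\|\qquad(g\in G).
\end{equation}
If $g\in H_m$, both sides vanish. If $g\notin H_j$, then
$\|u-gu\|\ge t_j\ge\theta$, and \eqref{eq:six} follows from
$\|\bar e\|\le3\eta$.

Otherwise $g\in H_{i-1}\setminus H_i$ for some $i>j$. Then $(I-g)P_k=0$ for
$k<i$, so
\[
 \|(I-g)S\|\le2\sum_{k\ge i}(\nu_k-\nu_{k+1})=\frac{2t_i}\theta
 \le\frac2\theta\|u-gu\| .
\]
The first term of \eqref{eq:ebar} thus contributes at most
$(5\eta/\theta)\|u-gu\|$. Since $g\in H_j$, we have
$(I-g)\mathcal R(u)=\mathcal R(u)-\mathcal R(gu)$, and the segment from $u$ to
$gu$ stays within $\varrho$ of $u^\ast$. By \eqref{eq:rem}, the second term
contributes at most $(\eta/\theta)\|u-gu\|$. This proves \eqref{eq:six}.

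\paragraph{The final rounding}
Write $e=\bar e+(\rd(Sy)-Sy)$ and $Sy=\Phi(u)+\bar e$.
Proposition~\ref{prop:gap} gives
\begin{align*}
 \|e\|&\le\umach\|\Phi(u)\|+(1+\umach)\|\bar e\|,\\
 \|e-ge\|&\le\umach\|\Phi(u)-g\Phi(u)\|+(1+\umach)\|\bar e-g\bar e\| .
\end{align*}
By \eqref{eq:theta}, $6\eta/\theta<12K\ell\sqrt{M\eta}$. Since
$\umach\le\frac1{16}$, both stated bounds follow. Finally
$\|\Phi(u)-g\Phi(u)\|=\|\Phi(u)-\Phi(gu)\|\le L\|u-gu\|$, which gives
\eqref{eq:c}. \qed

\paragraph{Corollary~\ref{cor:traj}, part (i)}
Fix $g$, and put $z^k=(I-g)u^k$ and $\tilde z^k=(I-g)\tilde u^k$. We have
$(I-g)\Phi(w)=A_g(w)(I-g)w$, where
\[
 A_g(w)=\int_0^1D\Phi\big((1-\sigma)gw+\sigma w\big)\,d\sigma .
\]
The map $A_g$ is bounded by $L$ and is $M$-Lipschitz.
Theorem~\ref{thm:relative} gives $\|\tilde z^k\|\le(L+c)^k\|z^0\|$ and
\[
 \|\tilde z^{k+1}-z^{k+1}\|\le L\|\tilde z^k-z^k\|+(c+ME)\|\tilde z^k\| .
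\]
Summing this recursion from $\tilde z^0=z^0$ proves (i).

\paragraph{Part (ii)}
Now put $z^k=Qu^k$ and $\tilde z^k=Q\tilde u^k$. Since $Q\Phi(P_Hw)=0$, we have
$Q\Phi(w)=A(w)Qw$. The map $A$ is $2M$-Lipschitz, because $\|Q\|\le2$ and
$\|P_H+\sigma Q\|\le1$. With \eqref{eq:allH} this gives
\[
 \tilde z^{k+1}-z^{k+1}=A(u^k)(\tilde z^k-z^k)+\xi_k,\qquad
 \|\xi_k\|\le2(c+ME)\|\tilde z^k\| .
\]
Let $\chi=2\Lambda(c+ME)$. If the assertion holds for all $j<k$, then
$\|\tilde z^j\|\le(1+\chi)^j\|z^j\|$ for those $j$. Variation of constants and the
hypothesis then give
\[
 \|\tilde z^k-z^k\|\le\chi\sum_{j<k}(1+\chi)^j\,\|z^k\|
 =\big[(1+\chi)^k-1\big]\|z^k\| ,
\]
which completes the induction. \qed

%======================================================================
\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Proposition~\ref{prop:chain} covers the computations in line 1. To apply
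$\gamma$, first tabulate $h\gamma$ for all $h\in G$ by a search along the
generators, using $(g_kh)\gamma=g_k(h\gamma)$. The entries of $\gamma w$ are then
read from $(h\gamma w)(x_\alpha)$. Thus $\gamma$ and its inverse are applied in
$O(W)$ operations. It remains to realize lines 2 and 4 with short numbers,
although the entries of $u$ and $Sy$ may have very long binary expansions.

\paragraph{Averages}
The number $(\gamma P_iw)(x_\alpha)$ is the mean of $(\gamma'w)(x_\alpha)$ over
$\gamma'\in\gamma H_i$, and every entry of $P_iw$ is such a number up to sign.
For an $O(b)$-bit fixed-point vector $w$, the recorded coset partitions therefore
give $|G|P_iw$ exactly in $O(W)$ operations. It lies on the same fixed-point
lattice as $w$, because $|H_i|$ divides $|G|$.

\paragraph{Line 2}
Let $u^{[i]}$ have the signed ranks of $u$ and the gaps $\min\{\delta_k,Kt_i\}$.
For $h\in H_{i-1}$, each entry of $u-hu$ is, up to sign, a sum of gaps whose total
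is at most $Kt_i$. None of these gaps has been altered, so
$u-hu=u^{[i]}-hu^{[i]}$. Averaging over $h$ and applying $P_i$ gives
\[
 z_i/t_i=(P_i-P_{i-1})\big(u^{[i]}/t_i\big),\qquad\|u^{[i]}/t_i\|\le nK .
\]
Prefix sums of the scaled gaps, in $O(b)$-bit fixed point, give $u^{[i]}/t_i$
within $2^{-b-2}$ in $O(n)$ operations. Two averages then give $z_i/t_i$ within
$2^{-b}$. Prefix sums likewise give $u$ within $\zeta/16$, and hence each $P_iu$
to the accuracy needed in Proposition~\ref{prop:secant}. Now
\[
 v=u+\sum_{i:\,t_i<\theta}(\theta-t_i)\,\frac{z_i}{t_i}.
\]
Admissibility implies $\theta\le R$, so the errors in the vectors $z_i/t_i$
contribute at most $\ell R2^{-b}\le\zeta/16$. Evaluate the sum by shifts and
additions with total truncation error at most $\zeta/4$, and round to the nearest
multiple of $\zeta$. This gives $\hat v$ in $O(\ell W)$ operations.

\paragraph{Line 4}
By \eqref{eq:S}, each entry of $|G|Sy$ is a sum of $m+1$ terms. The $i$th term is
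an $O(b)$-bit integer times the power of two $\nu_i\zeta$, and these powers are
already ordered.

Use the radix $\beta=2^b$ with digits in $[-\beta/2,\beta/2)$, and store only the
nonzero digits and their positions. Each term occupies $O(1)$ consecutive
positions. Add the terms from the lowest position upwards. Every carry has
modulus at most $\ell+2<\beta/2$, so a carry into an unoccupied position stops
there. We obtain an exact expansion with $O(\ell)$ nonzero digits in $O(\ell)$
operations.

Two finite expansions compare in the same way as their highest differing digits.
Indeed, the positions below $k$ change their difference by less than $\beta^k$.
In particular we can read off the sign of each entry and then expand its absolute
value. Encode an expansion as the list of its nonzero terms (digit times power of
$\beta$), from the top down, padded with zeros to a common length $O(\ell)$.
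Numerical order is then lexicographic order, and two terms are compared in $O(1)$
operations.

Multikey quicksort with median pivots sorts $n$ lists of length $k$ in
$O(n(\log n+k))$ operations~\cite{BentleySedgewick}. After sorting, exact
subtraction of neighbours gives the signed ranks of $Sy$ and $|G|$ times each
gap, in $O(\ell)$ operations per entry. The three leading positions determine a
gap to relative accuracy $O(\beta^{-2})$. This leaves $O(1)$ candidates for the
nearest element of $\F$, and exact comparison with $|G|$ times their midpoints
selects the right one. Line 4 thus takes $O(\ell W+n\log n)$ operations. Since
$\ell=O(\log W)$ and $n\le W$, the theorem follows. \qed

\end{document}
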